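# The Optimal Approximation Exponent for the MAP Problem in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The (partial) maximum a posteriori (MAP) problem has a fully polynomial approximation scheme in Bayesian networks with at most $z$ states per variable and treewidth at most $w$. The known running time is a polynomial of degree $2z^{w+1}$ in $1/\varepsilon$, and reducing this degree was left as an open task. This paper determines how far it can be reduced, assuming the Strong Exponential Time Hypothesis. For trees with $z\ge3$ states, the optimal exponent is exactly $(z-1)/2$. For fixed $z\ge 2$ and growing treewidth, it is $(1/2-o(1))\,z^{w+1}$. The lower bounds extend to coarse approximations: even a factor of two requires a polynomial whose degree is exponential in the treewidth. They rest on showing that trees with ternary auxiliary variables can imitate any strongly convex function of a posterior marginal, locally and to any order. The upper bounds come from a new randomized algorithm that combines two sets of messages in nearly linear time.

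## 1. Introduction

In the MAP problem we are given a Bayesian network (BN) and some evidence, and we seek the most probable configuration of a chosen set of variables, with the others summed out. Park and Darwiche [1] proved that the problem is hard to approximate in polytrees when the number of states is unbounded. De Campos [2] proved that it is NP-hard in binary polytrees and in trees with five states, later reduced to three [3, 4]. He also found a fully polynomial time approximation scheme (FPTAS) for networks with bounded cardinality $z$ and bounded treewidth $w$. The scheme propagates sets of messages and thins them on a geometric lattice. The same approach has been used for anytime inference [5] and for influence diagrams [6]. Its time bound has degree $2z^{w+1}$ in $1/\varepsilon$, and [2] ends by asking for smaller exponents and for better ways of choosing the messages to keep. We know of no earlier lower bound on this degree that grows with $z$ or $w$. In particular, an approximation in time $f(z,w)$ times a fixed polynomial, as is available for belief updating, had not been ruled out.

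This paper gives a faster scheme and matching lower bounds under the Strong Exponential Time Hypothesis (SETH). On trees with $z\ge 3$ states the best exponent of $1/\varepsilon$ is $(z-1)/2$. For example, a ternary tree with $n$ nodes can be approximated in about $n^2/\varepsilon$ steps, and no algorithm of time $\mathrm{poly}(\mathrm{size})/\varepsilon^{0.99}$ exists. For larger treewidth the exponent lies between $(z^w-1)/2$ and $(z^{w+1}-z(z-1)^w-1)/2$, and the upper value is asymptotically correct as $w$ grows.

Both directions use the variational form of a sum of exponentials, which was applied to MAP by Liu and Ihler [7]. Grids of marginals were used by Weller and Jebara [8] for the Bethe approximation. Exponents of the form $(d-1)/2$ are familiar from geometric coresets [9], and our merging step is analogous to the approximate Minkowski sums of Arya, da Fonseca and Mount [10]. The closest lower bound in spirit is that of Abboud et al. [11] for subset sum. The main difficulty here is that a tight bound must store information in all $z-1$ degrees of freedom of a single variable. This leaves no spare states for the bookkeeping that the earlier reductions rely on.

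## 2. Background

A BN $\mathcal N$ consists of a directed acyclic graph on $n$ discrete variables and a rational table $p(x_i|\pi_{X_i})$ for each variable given its parents. The joint distribution is the product of the tables. We write $\mathrm{size}(\mathcal N)$ for the number of bits of the input. The treewidth of $\mathcal N$ is that of its moral graph, so treewidth one means a tree or a forest. Throughout, $z\ge2$ and $w\ge1$ are constants.

**Definition 1** *An instance of MAP-$z$-$w$ is a BN with cardinalities at most $z$ and treewidth at most $w$, evidence $\mathbf e$ of positive probability, and a set $\mathbf X$ of unobserved variables. An algorithm achieves ratio $r$ if it returns $\mathbf x$ with $p(\mathbf x,\mathbf e)\ge \max_{\mathbf x'}p(\mathbf x',\mathbf e)/r$.*

**Definition 2** *The* approximation exponent *$\alpha(z,w)$ is the infimum of all $a\ge0$ such that some bounded-error randomized algorithm achieves ratio $1+\varepsilon$ for MAP-$z$-$w$, for every $0<\varepsilon\le1$, in time $\mathrm{poly}(\mathrm{size}(\mathcal N))\cdot\varepsilon^{-a}$.*

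Let $s_k$ be the infimum of all $s$ such that $k$-SAT with $N$ variables has a bounded-error algorithm of time $O(2^{sN})$. The Exponential Time Hypothesis (ETH) says that $s_3>0$, and SETH says that $s_k\to1$ [12]. We use the sparsification lemma [13]: for all $k$ and $\delta>0$ there is $C\ge1$ such that a $k$-CNF can be rewritten, in time $2^{\delta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\delta N}$ $k$-CNFs on the same variables with at most $CN$ clauses each.

Our reductions produce *factor models*, that is, products of nonnegative tables. The value of a configuration of the MAP variables is the sum of this product over the remaining variables. Suppose that the graph joining variables with a common table has treewidth $w$. Complete it to a chordal graph of the same width, and run exact variable elimination along a perfect elimination order. In polynomial time this gives a BN for the normalized product whose moral graph is that chordal graph. All values are divided by the same constant, so it is enough to prove hardness for factor models.

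In a rooted tree model, each edge carries a nonnegative matrix whose rows are indexed by the states of the parent. The *message* of a node is the entrywise product, over its children, of the edge matrix applied to the child's message.

Logarithms and exponentials of vectors are taken entrywise, and $\mathrm{KL}(\mu\|u)=\sum_i\mu_i\ln(\mu_i/u_i)$. Let $u\ne0$ be nonnegative, let $a$ be real, and let $\mu^*$ be the distribution proportional to $u_ie^{a_i}$. Every distribution $\mu$ supported within the support of $u$ satisfies

$$\langle\mu,a\rangle-\mathrm{KL}(\mu\|u)=\ln\langle u,e^a\rangle-\mathrm{KL}(\mu\|\mu^*).\tag{1}$$

The left side is therefore at most $\ln\langle u,e^a\rangle$, with equality at $\mu^*$.

## 3. Complexity results

This section proves the following statements under SETH.

- The exponent is at least $(z^w-1)/2$ whenever $z^w\ge3$ (Theorem 9).
- It is at least $(1/2-o(1))z^{w+1}$ as $w\to\infty$ (Theorem 10).
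- The same bounds hold for the degree in $\mathrm{size}(\mathcal N)$ of any algorithm of ratio two (Corollary 11).

A truth assignment will be written in the digits of the posterior marginal of a single node, the *hub*. Each subtree of the hub can inspect one linear form of that marginal. We first show that a constant number of linear forms suffices.

**Definition 3** *A* subset-sum set *is a set $\{a_0+\sum_{i\in I}a_i: I\subseteq\{1,\dots,m\}\}$, given by the list $a_0,\dots,a_m$. A* pattern instance *consists of nonzero integer linear forms $\ell_1,\dots,\ell_J$ on $\mathbb R^D$, among them the $D$ coordinate forms, and integer subset-sum sets $A_1,\dots,A_J\subseteq[-M,M]$. It is* positive *if some $y\in\mathbb Z^D$ has $\ell_j(y)\in A_j$ for all $j$, and* negative *otherwise.*

In a negative instance, every real vector $y$ satisfies

$$\max_j \mathrm{dist}(\ell_j(y),A_j)\ge c_0:=\big(1+\max_j\|\ell_j\|_1\big)^{-1}.\tag{2}$$

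Otherwise the coordinate forms would place $y$ within $c_0$ of an integer vector in each coordinate, and that vector would be a solution.

**Lemma 4** *Fix $k,C,D$ and $\delta>0$. Take a $k$-CNF with $N$ variables and at most $CN$ clauses. Assign each variable to one of $D$ coordinates, with at most $N'$ variables per coordinate. In polynomial time one can build a pattern instance with $\log_2M\le(1+\delta)N'+O(1)$ that is positive if and only if the formula is satisfiable. Its list of forms belongs to a fixed finite family. The support of each form is a singleton or the set of coordinates used by some clause.*

**Proof** Let $\gamma>0$ be small. Choose distinct primes $p_1,\dots,p_k$ with $\sum_a1/p_a\le\gamma$, and let $P$ be their product. Let $g=\lceil\log_2D\rceil$, and let $B$ be a power of two with $\log_2B>g/\gamma$.

Write each coordinate $y_c$ in base $B$. Digits whose position is divisible by some $p_a$ are kept at zero, and so are the $g$ lowest bits of every digit. The variables assigned to $c$ occupy the lowest remaining bits. The resulting numbers have at most $N'/(1-\gamma)^2+O(1)$ bits. They form a subset-sum set, which we use for the coordinate form $y_c$.

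Consider a clause whose $a$-th variable lies in digit $i_a$ of coordinate $c_a$. For each coordinate $c$ used by the clause, the Chinese remainder theorem gives $0\le r_c<P$ such that, for every $a$,

$$r_c\equiv0\pmod{p_a}\ \text{ if }c=c_a,\qquad r_c\equiv i_a\pmod{p_a}\ \text{ if }c\ne c_a.$$

Put $\ell(y)=\sum_cB^{r_c}y_c$, summing over these coordinates. At position $i_a+r_{c_a}$, every summand with $c\neq c_a$ has digit zero, since $p_a$ divides $i_a+r_{c_a}-r_c$. The incoming carry is less than $D$ and affects only the $g$ lowest bits. Hence each variable of the clause appears as a bit of $\ell(y)$ at a known place. Moreover $0\le\ell(y)<2^L$, where $L\le N'/(1-\gamma)^2+O(1)$.

At most $(P+1)^D$ different forms arise. Split the clauses that share a form into groups of size at most $\lceil\gamma N'/\log_2(2k+1)\rceil$. Since $N\le DN'$, a bounded number of groups is enough.

For a group with clauses $0,\dots,q-1$ and an integer $0\le U<2^L$, let $n_j(U)$ be the number of true literals of clause $j$ when its variables are read from the bits of $U$. The group receives a copy of its form and the set of all numbers

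$$U+2^L\sum_{j<q}(2k+1)^j\big(n_j(U)+e_j-k\big),\qquad 0\le U<2^L,\quad 0\le e_j\le k-1.$$

Writing each $e_j$ as a sum of $k-1$ bits shows that this is a subset-sum set. The parentheses lie in $[-k,k]$, so the sum vanishes only if all of them vanish. The elements of the set in $[0,2^L)$ are thus exactly the $U$ that satisfy the group. All elements have absolute value at most $2^L(2k+1)^q$, which gives the bound on $M$ for small $\gamma$. $\square$

We next build small trees with continuous parameters. The parameters will later be controlled by MAP variables.

**Definition 5** *A* dial *is a binary leaf with message $e^{\kappa\tau}(e^\tau,\,2-e^\tau)$, where $\kappa$ is a constant and $\tau$ is a real parameter near zero. A* gadget *is a finite rooted tree model whose leaves are dials, whose constants are real algebraic, and whose root message $m(\tau)$ is the all-ones vector at $\tau=0$. Here $\tau$ is the vector of all parameters. Given a positive rational distribution $\pi$ on the states of the root, the gadget is* regular *if $\langle\pi,\ln m(\tau)\rangle$ has zero gradient and negative definite Hessian at $\tau=0$.*

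Let $x$ range over small vectors with coordinate sum zero. In a regular gadget, the implicit function theorem shows that $\langle\pi+x,\ln m(\tau)\rangle$ has a unique critical point $\tau(x)$ near zero. It is a maximum and is analytic in $x$. We call $\tau(x)$ the *response* and the maximum value $\sigma(x)$ the *potential*. The potential has algebraic Taylor coefficients and no terms of degree below two. There are constants $c_1,c_2>0$ such that, for small $\tau$ and $x$,

$$\sigma(x)-c_2|\tau-\tau(x)|^2\le\langle\pi+x,\ln m(\tau)\rangle\le\sigma(x)-c_1|\tau-\tau(x)|^2.\tag{3}$$

*Joining* gadgets, by identifying their roots, adds their potentials and leaves their responses unchanged.

Write $t=e^\tau-1$. For a vector $g$ with entries in $[-1,1]$, an edge with rows $(\frac{1+g_i}2,\frac{1-g_i}2)$ turns a dial into the message

$$(1+t)^\kappa(\mathbf 1+tg).\tag{4}$$

**Lemma 6** *Let $G(x)$ be a polynomial with real algebraic coefficients and terms of degrees $2,\dots,R$, whose quadratic part is positive definite. There is a regular gadget with potential $G(x)+O(|x|^{R+1})$ in which all nodes other than the root have at most three states.*

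**Proof** *A basic gadget.* Fix a rational vector $f$ with $\langle\pi,f\rangle=0$, a rational $b\in(-1,0)$, a large rational $c$, and a small $h>0$. Attach two dials with $\kappa=h$ to a ternary node, using in Eq. (4) the vectors

$$g_1=(b,0,b)-h(1+2bc)\mathbf 1,\qquad g_2=(\tfrac12,0,-\tfrac12)-h\mathbf 1.$$

Connect this node to the root by the matrix whose $i$-th row is

$$\Big(h\big(c+\tfrac{f_i}{2b}+f_i\big),\ \ 1-h\big(2c+\tfrac{f_i}b\big),\ \ h\big(c+\tfrac{f_i}{2b}-f_i\big)\Big).$$

This matrix is nonnegative and has rank at most two. Multiplying out gives

$$m_i=(1+t_1)^h(1+t_2)^h\Big(1+h(f_i-1)(t_1+t_2)+\big(hbf_i+O(h^2)\big)t_1t_2\Big).$$

For every $h$, the gradient of $\langle\pi,\ln m\rangle$ vanishes at $t=0$. The function $h^{-1}\langle\pi+x,\ln m\rangle$ extends analytically to $h=0$, where it equals

$$u(t_1+t_2+bt_1t_2)+\sum_{j=1}^2\big(\ln(1+t_j)-t_j\big),\qquad u=\langle f,x\rangle.\tag{5}$$

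Let $\varphi_b(u)=\sum_{r\ge2}\varphi_{b,r}u^r$ be the local maximum of (5) near $t=0$. For small $h$ the gadget is regular, and its potential is $h\varphi_b(\langle f,x\rangle)$ with an error $O(h^2)$ in each Taylor coefficient. By Lemma 15 in the appendix, $\varphi_{b,2}=1$, and for every $r\ge3$ the coefficient $\varphi_{b,r}$ takes both signs as $b$ varies.

*Positive combinations.* Let $\mathcal J$ be the space of polynomials in $x$ with terms of degrees $2,\dots,R$. Let $\mathcal C\subseteq\mathcal J$ be the convex cone generated by the truncations of all $\varphi_b(\langle f,x\rangle)$. We claim that $G$ is interior to $\mathcal C$.

If not, some nonzero linear functional $\Lambda$ is nonnegative on $\mathcal C$ and has $\Lambda(G)\le0$. Let $r$ be the highest degree on which $\Lambda$ is nonzero. Powers of linear forms span the homogeneous polynomials, so $\Lambda(\langle f,x\rangle^r)\ne0$ for some $f$. If $r\ge3$, choose $b$ so that $\varphi_{b,r}\Lambda(\langle f,x\rangle^r)<0$ and multiply $f$ by a large number. This gives a generator on which $\Lambda$ is negative, a contradiction. If $r=2$, then $\Lambda$ is nonnegative on squares of linear forms and positive on $\langle f,x\rangle^2$. The quadratic part of $G$ is a positive multiple of $\langle f,x\rangle^2$ plus a sum of squares, so $\Lambda(G)>0$, again a contradiction.

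It follows that $G=\sum_jh_jP_j$, where all $h_j>0$ and the generators $P_j$ include a basis $P_1,\dots,P_q$ of $\mathcal J$.

*Removing the error.* Let $h'_j$ vary in $[h_j/2,3h_j/2]$ for $j\le q$, and put $h'_j=h_j$ for $j>q$. For each $j$, join $K$ copies of the basic gadget for $P_j$ with parameter $h'_j/K$. The truncated potential is

$$\sum_jh'_jP_j+\sum_{j\le q}E_j(h')P_j,$$

where each $E_j$ is continuous and uniformly $O(1/K)$. For large $K$, the map $h'_j\mapsto h_j-E_j(h')$ sends the box into itself. By Brouwer's theorem it has a fixed point, at which the truncated potential is $G$.

The Taylor coefficients are rational functions of $h'$. The requirements on $h'$ are thus polynomial equations and inequalities with real algebraic coefficients. Such a system has a real algebraic solution whenever it has a real one [14]. $\square$

The response of a dial is usually a nonlinear function of $x$, which would destroy the digits used in Lemma 4. The next lemma makes it linear to any order. Write $|x|_\pi^2=\sum_ix_i^2/\pi_i$.

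**Lemma 7** *Let $\ell(x)$ be a nonzero rational linear form, let $0<\eta\le1/2$ be rational, and let $R\ge2$. There is a regular gadget whose potential has quadratic part at most $\eta|x|_\pi^2$, and which has a* marked *dial with response $\lambda\ell(x)+O(|x|^{R+1})$ for some $\lambda>0$. Each node has at most three states or the same states as the root.*

**Proof** Write $\ell(x)=\langle f,x\rangle$ with $\langle\pi,f\rangle=0$. We build an inner gadget, whose argument we denote by $\xi$, and then place a new root above it.

The marked dial is attached by Eq. (4) with $\kappa=h$ and $g=h(f-\mathbf 1)$, for a small rational $h>0$. At $t=0$, the derivative of $\langle\pi+\xi,\ln m\rangle$ is $h\langle f,\xi\rangle$ and the second derivative is $-h+O(h^2)$. So this dial is a regular gadget. Its response is $T(\xi)=\lambda_0\langle f,\xi\rangle+O(|\xi|^2)$ with $\lambda_0>0$, and its potential has quadratic part $O(h)$.

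By Lemma 6, we can join a second gadget so that the total potential agrees up to degree $R+1$ with

$$G(\xi)=\tfrac\eta2|\xi|_\pi^2+G_3(\xi)+\dots+G_{R+1}(\xi).$$

The homogeneous polynomials $G_r$ are ours to choose, and $T$ does not depend on them. Let $e^{a(\tau)}$ be the message of this inner gadget. Connect it to the new root by

$$\Theta=\theta I+(1-\theta)\mathbf 1\pi^{\mathsf T},\tag{6}$$

where $\theta\in(0,1)$ is any rational. Up to terms of total degree three in $(x,a)$,

$$\langle\pi+x,\ln(\Theta e^a)\rangle=\langle\pi,a\rangle+\theta\langle x,a\rangle+\tfrac{1-\theta^2}2\mathrm{Var}_\pi(a)+\cdots.\tag{7}$$

*Regularity.* Let $L\tau$ be the linear part of $a(\tau)$, and let $-Q(\tau)$ be the quadratic part of $\langle\pi,a(\tau)\rangle$. Then

$$\max_\tau\big(\langle\xi,L\tau\rangle-Q(\tau)\big)=\tfrac\eta2|\xi|_\pi^2.$$

Substituting $\xi_i=\pi_i((L\tau)_i-\langle\pi,L\tau\rangle)/\eta$ gives $\mathrm{Var}_\pi(L\tau)\le2\eta Q(\tau)$. So the quadratic part of (7), as a function of $(x,\tau)$, is at most $\theta\langle x,L\tau\rangle-(1-\eta)Q(\tau)$. The new gadget is therefore regular, and its potential has quadratic part at most $\frac{\theta^2\eta}{2(1-\eta)}|x|^2_\pi\le\eta|x|_\pi^2$.

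*The response.* The gradient in $a$ of the left side of (7) is a distribution $\pi+\xi$, where

$$\pi_j+\xi_j=\sum_i(\pi_i+x_i)\frac{\Theta_{ij}e^{a_j}}{(\Theta e^a)_i}.$$

Since $\Theta$ is invertible, we can solve for $x$ when $a$ is small. This gives $\langle f,x\rangle=W(\xi,a)$, where $W$ is analytic, has rational Taylor coefficients, and is unchanged when a constant is added to $a$. By (7), its linear part is

$$\theta^{-1}\big(\langle f,\xi\rangle-(1-\theta^2)\langle v,a\rangle\big),\qquad v_i=\pi_if_i.$$

Now set the parameters to the response of the new gadget at $x$, so that $\xi=O(|x|)$. By the chain rule, they form a critical point of $\langle\pi+\xi,a(\cdot)\rangle$. They are thus the response of the inner gadget at $\xi$, and the marked dial has value $T(\xi)$. Differentiating the inner potential shows that its gradient at $\xi$ is $a$, modulo constant vectors. Hence

$$\langle f,x\rangle=W(\xi,\nabla G(\xi))+O(|\xi|^{R+1}).$$

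It remains to arrange that $\lambda W(\xi,\nabla G(\xi))$ and $T(\xi)$ agree up to degree $R$. In degree one this holds with $\lambda=\lambda_0\theta/(1-(1-\theta^2)\eta)$. For $r\ge2$, the degree-$r$ part of $W(\xi,\nabla G(\xi))$ is $-\theta^{-1}(1-\theta^2)\,\partial_vG_{r+1}$ plus terms determined by the parts of $G$ of degree at most $r$. The vector $v$ is nonzero and has coordinate sum zero, so the directional derivative $\partial_v$ maps the forms of degree $r+1$ onto those of degree $r$. We can therefore choose $G_3,\dots,G_{R+1}$ one after another. $\square$

Let the hub have states $0,\dots,D$. For a nonempty proper subset $S$ of them, an *$S$-node* is a child of the hub with states $S\cup\{*\}$. Its edge forces it to equal the hub when the hub is in $S$, and to equal $*$ otherwise.

**Lemma 8** *Fix a list of forms and a rational $\delta>0$. From a pattern instance with these forms and large $M$, one can build in polynomial time a tree model such that any solution of ratio $1+M^{-2-3\delta}$ decides the instance. Its root is the hub. Every child of the hub is an $S$-node, where $S$ is a singleton or the support of a form, and the nodes below it have at most $\max(3,|S|+1)$ states.*

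**Proof** Give the hub the uniform table $\pi$. Put $\rho=M^{-1-\delta}$ and fix $R\ge2$ with $\delta(R+1)>2+2\delta$, so that $(M\rho)^{R+1}=o(\rho^2)$. A gadget rooted at an $S$-node, regular for the image of $\pi$, is also a regular gadget of the hub. Its potential is a function of the free coordinates $(x_i)_{i\in S}$.

*The gadgets.* Let $S_j$ be the support of $\ell_j$, and let $n_i$ count the supports that contain $i$. We attach three kinds of gadgets.

1. For each $j$, the gadget of Lemma 7 for $\ell_j(x_1,\dots,x_D)$ at an $S_j$-node. Call its potential $\sigma_j$ and its constant $\lambda_j$.
2. At the same node, the gadget of Lemma 6 for the truncation of $\frac1{2J}\sum_{i\in S_j}x_i^2-\sigma_j$. Its quadratic part is positive definite when $\eta$ is small.
3. For each $i=0,\dots,D$, the gadget of Lemma 6 at an $\{i\}$-node for the truncation of $(\pi_i+x_i)\ln(1+x_i/\pi_i)-x_i-\frac{n_i}{2J}x_i^2$. Its quadratic coefficient is at least $D/2$.

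These gadgets depend only on the forms and on $\delta$, so they are constants of the reduction. Their total potential is

$$\sigma(x)=\mathrm{KL}(\pi+x\|\pi)+O(|x|^{R+1}).\tag{8}$$

*The MAP variables.* We restrict the $j$-th marked dial to $\lambda_j\rho A_j$. Every other dial is restricted to $\{i\rho^2:-2^q\le i<2^q\}$, where $2^q\rho^2$ lies between $C'M\rho$ and $2C'M\rho$ for a large constant $C'$. Each of these sets can be written as $\{a_0-\sum_{i\in I}a_i\}$ with polynomially many $a_i>0$ and with $a_0=O(M\rho)$.

A dial restricted to such a set is realized exactly by a ternary chain, in the spirit of the reductions in [2, 3]. Start with the message of the dial at $\tau=a_0$. In step $i$, copy the current message $(p,p')$ to a ternary node as $(p,p,p')$. Give this node a binary MAP leaf that contributes either $(1,0,1)$ or $e^{-\kappa a_i}(e^{-a_i},1-e^{-a_i},1)$. Then pass to a binary node by adding the last two entries. The first choice leaves the message unchanged, and the second replaces $\tau$ by $\tau-a_i$.

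*The gap.* The logarithm of the value of a configuration is $F(\tau)=\ln\langle\pi,m(\tau)\rangle$.

Suppose that $y$ solves the instance. Put $x_i=\rho y_i$ for $i\ge1$ and $x_0=-\sum_{i\ge1}x_i$, so that $|x|=O(M\rho)$. By Lemma 7 and the choice of $C'$, some allowed $\tau$ is within $O(\rho^2)$ of $\tau(x)$. Eqs. (1), (3) and (8) give $F(\tau)\ge-o(\rho^2)$.

Suppose instead that the instance is negative, and take any allowed $\tau$. Let $\pi+x$ be the distribution proportional to $\pi_im_i(\tau)$. Then $|x|=O(|\tau|)=O(M\rho)$, and the same equations give

$$F(\tau)\le-c_1|\tau-\tau(x)|^2+o(\rho^2).$$

Apply (2) to $y=(x_1,\dots,x_D)/\rho$. Some marked dial differs from its response by at least $\lambda_jc_0\rho-o(\rho)$. Hence $F(\tau)\le-c_3\rho^2$ for a constant $c_3>0$.

Since $M^{-2-3\delta}=o(\rho^2)$, evaluating an approximate solution separates the two cases.

*Rational entries.* Replace each nonzero entry by a rational with relative error at most $\rho^3$ divided by the number of tables. The entries are fixed algebraic numbers or the explicit exponential expressions above, so this takes polynomial time. All terms are nonnegative, so $F$ changes by only $O(\rho^3)$. $\square$

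**Theorem 9** *If $z^w\ge3$, then $\alpha(z,w)\ge s_k(z^w-1)/2$ for every $k\ge3$. Under SETH, $\alpha(z,w)\ge(z^w-1)/2$.*

**Proof** Let $D=z^w-1$ and $a>\alpha(z,w)$. Sparsify the given $k$-CNF, spread its variables evenly over the $D$ coordinates, and apply Lemmas 4 and 8 to each resulting formula. All nodes have at most $z^w$ states. For $w=1$ we already have instances of MAP-$z$-$1$. For $w\ge2$, Lemma 16 converts them to treewidth $w$ and cardinality $z$; we apply it before rounding the entries.

Run the approximation algorithm $O(N)$ times on each instance and keep the best solution. This decides satisfiability with bounded error in time $2^{\delta N}M^{(2+3\delta)a}\mathrm{poly}(N)$. Thus

$$s_k\le\delta+(2+3\delta)(1+\delta)\,a/D.$$

Let $\delta\to0$ and $a\to\alpha(z,w)$. $\square$

A separator has only $z^w$ joint states, so one might expect this bound to be optimal. For large $w$ it is too small by a factor of $z$, because different subtrees can observe different parts of one bag.

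**Theorem 10** *Under SETH, $\liminf_{w\to\infty}\alpha(z,w)/z^{w+1}\ge1/2$ for every $z\ge2$.*

**Proof** Fix $k\ge3$ and $\delta>0$, let $C$ be the sparsification constant, and choose $t$ with $z^t\ge k+1$. Given $\Omega\subseteq\{1,\dots,z\}^{w+1}$, call $S\subseteq\Omega$ *visible* if there are $t$ positions such that no point of $S$ agrees outside those positions with a different point of $\Omega$. Subsets of visible sets are visible.

Let $\gamma=\delta/(8kC)$. For large $w$, Lemma 17 gives $\Omega$ of size $D+1\ge(1-\gamma)z^{w+1}$ in which every singleton is visible, as are all but a fraction $\gamma$ of the $k$-tuples. Label its points $0,\dots,D$.

For each sparse formula, assign the variables independently and uniformly to $1,\dots,D$. The coordinates of a clause fail to be visible with probability at most $2\gamma$. By Markov's inequality and the law of large numbers, the following both hold with probability at least $1/2$ for large $N$: the invisible clauses involve at most $\delta N$ variables, and each coordinate receives at most $(1+\delta)N/D$ variables. Repeat until they hold. Branch on the variables of the invisible clauses, simplify, and apply Lemmas 4 and 8 in each branch. Every $S$-node now has a visible $S$.

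Represent the hub by $w+1$ variables with a table that is uniform on $\Omega$ and zero elsewhere. Represent every other summed node by $t$ variables. By visibility, the state of an $S$-node is a function of $w+1-t$ hub variables, so its edge fits in a bag of size $w+1$. All further edges fit in bags of size $2t\le w+1$. The model has treewidth at most $w$, and the calculation in Theorem 9 gives

$$s_k\le2\delta+(2+3\delta)(1+\delta)^2\,\alpha(z,w)/D.$$

Let $w\to\infty$, then $\delta\to0$, and finally $k\to\infty$. $\square$

**Corollary 11** *Let $0\le\beta<1$ and $a\ge1$. If MAP-$z$-$w$ can be approximated with ratio $2^{n^\beta}$ in time $O(\mathrm{size}(\mathcal N)^a)$, then $a\ge(1-\beta)\alpha(z,w)$. In particular, for $z^w\ge 3$, ratio two requires $a\ge(z^w-1)/2$ under SETH and $a\in\Omega(z^w)$ under ETH.*

**Proof** We use repetition, as in [1, 2]. Given a network with $n_0$ variables, take $q=\lceil(2n_0/\varepsilon)^{1/(1-\beta)}\rceil$ disjoint copies. Then $(qn_0)^\beta\le q\varepsilon/2$. Values multiply across copies, so the best copy in the returned solution has ratio at most $2^{\varepsilon/2}\le1+\varepsilon$. Therefore $\alpha(z,w)\le a/(1-\beta)$, and Theorem 9 gives the rest. $\square$

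## 4. A new algorithm for MAP

Like the algorithm of [2], ours eliminates variables while carrying lists of candidate messages. The expensive step is to multiply two lists, and we avoid examining all pairs. Once a distribution $\mu$ is fixed, the left side of (1) is additive in the logarithms of the messages, so the best message can be selected from each list separately. An error in $\mu$ costs only its square, which allows a coarse grid of distributions.

In this section, $\tilde O$ hides factors polynomial in the logarithms of the parameters and in the bit length of the stored numbers. The algorithm will keep that bit length logarithmic.

**Lemma 12** *Let $K$ be constant, and let $V\subseteq\mathbb R^K$ be a subspace of dimension at most $d$ containing $\mathbf 1$. Let $L_1,L_2\subseteq V$ be nonempty lists of fixed-point vectors, and let $T$ be a power of two. In expected time $\tilde O(|L_1|+|L_2|+T^{d-1})$ one can find $L\subseteq L_1+L_2$ of size $\tilde O(T^{d-1})$ such that, for every $u\ge0$,*

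$$\max_{a\in L}\langle u,e^a\rangle\ge e^{-2K^3/T^2}\max_{a\in L_1+L_2}\langle u,e^a\rangle.$$

**Proof** Let $\mathbf b_i$ denote the unit vectors. Choose an index $o$, a set $I\not\ni o$ of at most $d-1$ indices, and a power of two $h_i\in[T^{-2},T^{-1}]$ for each $i\in I$. Each of these $\tilde O(1)$ choices defines a grid

$$\nu=\mathbf b_o+\sum_{i\in I}j_ih_i(\mathbf b_i-\mathbf b_o),\qquad j_i\in\mathbb Z,\quad|j_i|\le2KT.$$

For each grid point, find a maximizer of $\langle\nu,\cdot\rangle$ in each list, and put the sum of the two in $L$. The products $\langle\nu,a\rangle$ are affine in $(j_i)$, so Lemma 18 finds all maximizers within the stated time.

Fix $u\ne0$. Let $a^*\in L_1+L_2$ be optimal, and let $\mu^*$ be the distribution proportional to $u_ie^{a^*_i}$. Choose $o$ with $\mu^*_o\ge1/K$. Call $i\ne o$ *large* if $\mu^*_i\ge T^{-2}$. For large $i$, let $h_i$ be the power of two in $(\sqrt{\mu_i^*}/(2T),\sqrt{\mu^*_i}/T]$. Then $h_i\le\mu_i^*\le2Th_i$. Let $\mu^\circ$ be obtained from $\mu^*$ by moving to $o$ the mass of the other indices that are not large.

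For large $i$, regard $\omega_i=h_i(\mathbf b_i-\mathbf b_o)$ as a functional on $V$. These functionals vanish on $\mathbf 1$, so their span has dimension at most $d-1$. Choose among them a basis $(\omega_i)_{i\in I}$ of maximum volume. By Cramer's rule, each $\omega_i$ has coefficients in $[-1,1]$ in this basis. As functionals on $V$ we thus have $\mu^\circ=\mathbf b_o+\sum_{i\in I}y_i\omega_i$ with $|y_i|\le2KT$. Define

$$\mu=\mu^\circ-\sum_{i\in I}(y_i-\lfloor y_i\rfloor)h_i(\mathbf b_i-\mathbf b_o).$$

This is a distribution supported within the support of $\mu^*$, and it agrees on $V$ with a grid point.

For $i\ne o$ we have $(\mu_i-\mu^*_i)^2\le\mu_i^*/T^2$, and consequently $|\mu_o-\mu_o^*|\le K/T$. Therefore

$$\mathrm{KL}(\mu\|\mu^*)\le\sum_{i:\mu_i^*>0}\frac{(\mu_i-\mu^*_i)^2}{\mu^*_i}\le\frac{2K^3}{T^2}.$$

The element $a\in L$ selected at that grid point satisfies $\langle\mu,a\rangle\ge\langle\mu,a^*\rangle$. Using (1) twice,

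$$\ln\langle u,e^a\rangle\ge\langle\mu,a^*\rangle-\mathrm{KL}(\mu\|u)=\ln\langle u,e^{a^*}\rangle-\mathrm{KL}(\mu\|\mu^*).\qquad\square$$

**Theorem 13** *Let $d=z^{w+1}-z(z-1)^w$. For $0<\varepsilon\le n$, a randomized algorithm always achieves ratio $e^\varepsilon$ for MAP-$z$-$w$, in expected time*

$$\tilde O\Big(\mathrm{size}(\mathcal N)+n\,(n/\varepsilon)^{(d-1)/2}\Big).$$

**Proof** Instantiate the evidence and find an elimination order of width at most $w$ in linear time [15]. For every MAP variable, create a list containing the indicator functions of its states. Selecting one function from each list and summing over all variables gives $p(\mathbf x,\mathbf e)$ for the selected $\mathbf x$.

To allow logarithms, replace each zero in the tables and indicators by

$$\zeta=2^{-\mathrm{size}(\mathcal N)}z^{-n}e^{-\varepsilon}\varepsilon/2.$$

Every value increases by at most $z^n\zeta$. The optimum $p^*$ is at least $2^{-\mathrm{size}(\mathcal N)}$, so the increase is at most $(e^{-\varepsilon/2}-e^{-\varepsilon})p^*$. It is thus enough to achieve ratio $e^{\varepsilon/2}$ in the modified model.

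Let $T$ be a power of two of order $\sqrt{n/\varepsilon}$, with a large constant factor. Store each function by its logarithm, rounded to a multiple of $T^{-2}$. Every stored number has $O(\log\mathrm{size}(\mathcal N)+\log T)$ bits.

To eliminate a variable $X$, collect the lists and remaining tables whose scopes contain $X$. Their scopes have a union $\mathbf C$ of at most $w+1$ variables. Merge the lists one at a time by Lemma 12, viewing their elements as functions on $\mathbf C$. For each resulting element, multiply in the tables, sum out $X$, and round the logarithm. If there are no lists, start from the constant function one. Each element keeps pointers to the elements that produced it.

We must supply the subspace $V$. If $|\mathbf C|\le w$, take all functions on $\mathbf C$, which form a space of dimension at most $z^w\le d$. Suppose that $|\mathbf C|=w+1$. Every list has a scope of at most $w$ variables including $X$, so it omits some $Y\in\mathbf C\setminus\{X\}$. Let $V$ be the sum, over these $Y$, of the spaces of functions that do not depend on $Y$. Choose for each variable a basis of its functions that includes the constant function. Then $V$ is spanned by the products of basis functions that use the constant for some $Y\ne X$. There are at most $z(z^w-(z-1)^w)=d$ such products.

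At any stage, consider the largest sum-product obtainable by selecting one element from each current list. With all other selections fixed, its dependence on two lists being merged has the form $\langle u,e^{a_1+a_2}\rangle$ with $u\ge0$. By Lemma 12, a merge lowers its logarithm by $O(T^{-2})$. A rounding changes the logarithm of the value of any selection by at most $T^{-2}$.

There are $O(n)$ merges and roundings. At the end all scopes are empty, and we trace back the best element of each list. The logarithm of the value of this configuration is within $O(n/T^2)\le\varepsilon/2$ of the modified optimum. Every list has size $\tilde O(T^{d-1})$, which gives the time bound. $\square$

**Corollary 14** *Assume SETH. Then*

$$\alpha(z,1)=\frac{z-1}2\quad(z\ge3),\qquad\qquad\lim_{w\to\infty}\frac{\alpha(z,w)}{z^{w+1}}=\frac12\quad(z\ge2),$$

*and whenever $z^w\ge3$,*

$$\frac{z^w-1}2\le\alpha(z,w)\le\frac{z^{w+1}-z(z-1)^w-1}2.$$

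**Proof** Combine Theorems 9, 10 and 13, noting that $d=z$ when $w=1$. Stopping the algorithm at a constant multiple of its expected time bound makes it a bounded-error algorithm. $\square$

## 5. Final remarks

The exponent of the FPTAS for MAP can be lowered substantially, but under ETH it must remain exponential in the treewidth. Under SETH, no method of pruning messages, and no algorithm of any other kind, improves on our exponent for trees with at least three states or on its leading term for large treewidth. Accepting a constant factor does not remove the cost. By Corollary 11 and Theorem 13, ratio $2^{n^\beta}$ on such trees requires degree at least $(1-\beta)(z-1)/2$, and it is attainable with degree larger by one, up to logarithmic factors.

Several questions remain. The exact exponent for a fixed $w\ge2$ is not determined here. Our lower bound uses ternary nodes and says nothing about binary trees, a case discussed in [4]. The algorithm uses randomness only in Lemma 18, so a deterministic version of that lemma would remove it. Finally, the hidden constants and logarithmic factors are large, and we make no claim about practical running times.

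## Appendix A. Auxiliary results used in the proofs

**Lemma 15** *The local maximum $\varphi_b(u)=\sum_{r\ge2}\varphi_{b,r}u^r$ of (5) has $\varphi_{b,2}=1$. For each $r\ge3$, the coefficient $\varphi_{b,r}$ takes both signs at rational $b\in(-1,0)$.*

**Proof** By symmetry and uniqueness, the maximizer has $t_1=t_2=t$. It satisfies $t=u(1+t)(1+bt)$, and $\varphi_b'(u)=2t+bt^2$. Lagrange inversion gives, for $j\ge1$,

$$(j+1)\varphi_{b,j+1}=\frac2j\,[t^{j-1}]\,(1+t)^j(1+bt)^{j+1}.$$

The case $j=1$ gives $\varphi_{b,2}=1$.

For $j\ge2$, put $Q(y)=y^j(1-y)^{j+1}$ and $b=-y/(1-y)$, with $0<y<1/2$. Since $Q(y+yt)=Q(y)(1+t)^j(1+bt)^{j+1}$, the coefficient has the sign of $Q^{(j-1)}(y)$. The derivative $Q'$ changes sign at $j/(2j+1)<1/2$. Suppose that $Q^{(i)}$ takes both signs on $(0,1/2)$, where $i\le j-2$. It has a zero in that interval and another at $0$. Between these zeros the nonzero polynomial $Q^{(i+1)}$ has integral zero, so it too takes both signs. Induction and continuity finish the proof. $\square$

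**Lemma 16** *Let $w\ge2$. A tree model from Lemma 8 with $D+1=z^w$ can be converted in polynomial time into a factor model of treewidth at most $w$ and cardinality at most $z$ with the same values, provided that $\theta$ in (6) is close enough to one.*

**Proof** Represent each summed node by a tuple of $w$ variables, and pad the edge matrices with zeros. A MAP leaf needs one table on itself and its parent's tuple. A nonnegative diagonal matrix needs one table on a tuple.

Consider a nonnegative matrix that differs from the identity only in a $2\times2$ block, indexed by two states that differ in a single variable. It is implemented by replacing that variable with a fresh one, using a table on $w+1$ variables. Transpositions of such pairs generate all permutations of the states. So we can treat the entries of a message as $z^w\ge4$ registers that may be permuted, scaled by nonnegative numbers, and increased by nonnegative multiples of one another. If the model is built from the root down, each new variable is attached to one existing $w$-tuple, and the treewidth is at most $w$.

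Three kinds of edge matrices occur. The edges of $S$-nodes only copy registers.

The second kind has at most three columns and rank at most two. Its rows lie in a pointed cone of dimension at most two, so they are nonnegative combinations of two extreme rows. Compute one extreme row in a cleared fourth register and the other in place. Then clear the other registers and fill in the remaining rows.

The third kind is $\Theta=I+(1-\theta)Y$, where $Y=\mathbf 1\pi^{\mathsf T}-I$ has positive off-diagonal entries. Let $E_{ij}$ be the matrix units. The map $Z\mapsto\prod_{i,j}(I+Z_{ij}E_{ij})$, with the product in any fixed order, has the identity as its derivative at zero. For $\theta$ near one, $\Theta$ is therefore the image of some $Z=(1-\theta)Y+O((1-\theta)^2)$, which may be taken algebraic. Its off-diagonal entries are positive and its diagonal entries exceed $-1$, so every factor is an allowed operation. $\square$

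The next lemma extends, from points to tuples, the strong coverings that Lenstra and Seroussi introduced for hat-guessing games. They credit Alon with a random construction [16].

**Lemma 17** *Fix $z,k,t$ and $0<\gamma<1$. For all large $w$ there is $\Omega\subseteq\{1,\dots,z\}^{w+1}$ with $|\Omega|\ge(1-\gamma)z^{w+1}$ in which every singleton is visible and at most a fraction $\gamma$ of the $k$-tuples are not.*

**Proof** Put $K=z^{w+1}$ and fix $q=\lfloor(w+1)/t\rfloor$ disjoint blocks of $t$ positions. The *fiber* of a point at a block consists of the $z^t-1$ other points that agree with it outside the block. Include each point in $\Omega'$ independently with probability $1-\gamma/2$. Call a tuple *clear* if, at some block, the fibers of all its points avoid $\Omega'$.

In all but $o(K^k)$ of the $k$-tuples, every two entries differ in at least three blocks. The $qk$ fibers of such a tuple are pairwise disjoint, so it fails to be clear with probability

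$$\big(1-(\gamma/2)^{k(z^t-1)}\big)^q=o(1).$$

By Markov's inequality and the law of large numbers, some $\Omega'$ has size $(1-\gamma/2-o(1))K$ and leaves only $o(K^k)$ tuples unclear. A point that is not clear by itself makes all $K^{k-1}$ tuples beginning with it unclear, so there are $o(K)$ such points. Delete them from $\Omega'$ to obtain $\Omega$. Every clear tuple of points of $\Omega$ is visible. $\square$

The last lemma combines insertion in random order with the cutting method of integer convex optimization [17, 18]. It uses three known facts in fixed dimension.

- Mixed integer linear programs are solvable in polynomial time [17].
- A convex body without integer points has bounded *lattice width*, meaning that some nonzero integer linear form varies by $O(1)$ on it [19].
- A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume [20].

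**Lemma 18** *Fix $k$. Given $m$ affine functions on $\mathbb R^k$ with integer coefficients, one can find a maximizing function at every point of $\{-T,\dots,T\}^k$ in expected time $\tilde O(m+T^k)$.*

**Proof** Insert the functions in random order, storing the current winner at each grid point. The expected number of strict improvements at a point is $O(1+\log m)$.

When $\ell$ is inserted, let $I$ be the set of grid points where it strictly improves the maximum. It suffices to test in time $\tilde O(1)$ whether a given box meets $I$. Repeated bisection then lists $I$ in time $\tilde O(1+|I|)$, after which we update the winners.

Probing a grid point $q$ with winner $\ell'$ either shows that $q\in I$, or yields the halfspace $\ell-\ell'\ge1$, which contains $I$ and excludes $q$. Maintain a polytope $P$ that contains all points of $I$ in the box, starting with the box itself.

While $P$ has volume at least one, compute its centroid $g$ and look for an integer point $q$ in $(P+g)/2$. If there is one, probe it. Write $q=(y+g)/2$ with $y\in P$. Then $q$ is the centroid of $(P+y)/2\subseteq P$, so an unsuccessful probe removes at least a fraction $2^{-k}/e$ of the volume of $P$. There are thus $O(1+\log T)$ rounds.

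Suppose the loop ends without success and $P$ is nonempty. Either $(P+g)/2$ has no integer point, or $P$ has volume less than one. In the second case some translate of $P$ has no integer point, by averaging. In both cases $P$ has bounded lattice width, and the width is zero if $P$ is not full-dimensional.

A direction of minimum width can be found by mixed integer programming from the vertices of $P$. The integer points of $P$ then lie on $O(1)$ parallel hyperplanes. Choose integer coordinates on each hyperplane and recurse in dimension $k-1$; dimension zero takes one probe. The recursion has constant depth, so the bit lengths and the time for the test are $\tilde O(1)$. $\square$
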